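# Optimal Size of Fully Observable Reformulations of Iterative Bounding MDPs beyond Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree (DT) that trades off interpretability and performance can be learned as a reactive policy of a partially observable problem, the Iterative Bounding MDP (IBMDP). Kohler, Akrour and Preux showed that, for classification with independent draws, this problem is equivalent to a fully observable MDP. That MDP has size $O(d^M)$ for $d$ features and fixed depth $M$. We determine what happens without independence. If the samples follow a Markov chain that ignores the predictions, the smallest equivalent MDP has worst-case size $\Theta(d^{2^{M-1}})$. This already happens when a dataset is read in a fixed order. If predictions influence the next sample, the size is $\Theta(d^{2^M-1})$, the order of the number of trees. The lower bounds are unconditional, allow rewards that depend arbitrarily on the labels, and hold arbitrarily close to independent sampling. Under the Strong Exponential Time Hypothesis (SETH), both exponents are also optimal for the running time of any exact algorithm.

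**Keywords:** Reinforcement Learning, Decision Trees, Extended Formulations

## 1 Introduction

Small DTs can be read and checked by a person, but finding the best one is a discrete search problem. IBMDPs [2] hand this search to a Reinforcement Learning (RL) agent, which spends time steps on feature tests before each prediction. Its policy is a DT only if it ignores the features that it has not tested, so the problem is partially observable.

Kohler, Akrour and Preux [1] remove this difficulty for classification. Their Observation-IBMDP (OIBMDP) is fully observable and has the same optimal return. It is also small, because its states are branches and not whole trees: there are $O(d^M)$ branches, against $\Theta(d^{2^M-1})$ trees. Their proof uses the independence of successive samples, and they leave sequential base tasks open [1, Sec. 7.2].

One may hope that a better state space, with beliefs or a short memory, would extend their theorem to mildly dependent samples. We show that no state space does so at a comparable size, and we find the exact exponents.

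| How samples arrive | Exponent of $d$ | $M=5$ | Status |
|---|---|---|---|
| Independent draws | $M$ | 5 | upper bound [1] |
| Reshuffled every epoch | $M$ | 5 | upper bound, times a polynomial in the dataset size |
| Fixed order, or exogenous chain | $2^{M-1}$ | 16 | tight |
| Influenced by predictions | $2^M-1$ | 31 | tight |

Sections 2 and 3 cover earlier work and definitions. The rest is organized as follows.

**Section 4**: we build fully observable MDPs for dependent samples.

**Section 5**: we construct tasks that couple many nodes of a tree.

**Section 6**: we derive matching lower bounds on size and on running time.

The proofs are in the Appendix.

## 2 Exact Methods for Decision Trees

### 2.1 Classification Trees

Optimal classification trees can be found by dynamic programming over branches [5], by solving an MDP [1, 4], or by linear programming [7]. Van der Linden et al. [6] characterize the objectives to which their dynamic programming recursion applies. The failure of one recursion does not exclude a small MDP on a different state space.

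### 2.2 Tree Policies

For sequential tasks, exact methods use integer programming [8] or abstraction refinement [9], and [3] relates the difficulties of RL to partial observability. NP-hardness is known for memoryless policies [10] and for tree policies whose depth is part of the input [9]. These are the closest hardness results that we know. They are conditional, and they give no exponent at fixed depth, where enumeration takes polynomial time.

### 2.3 Lower Bounds on Formulations

Our definition of a reformulation adapts the linear programming models of [13, 14]. We use Yannakakis's link with nonnegative factorizations [11] and the unique disjointness matrix of Fiorini et al. [12]. Lopsided versions of that matrix are studied in [15, 16]. Bounds $n^{\Omega(k)}$ for $k$ interacting choices among $n$ appear in [17].

We need the exact exponent, so we prove the required matrix bound directly. The proof combines hyperplane separation [18] with the repeated removal of sunflowers, an idea from monotone circuit complexity [20]. The SETH reduction groups variables as in [21]. Our main contribution is to determine how many nodes of a tree each kind of dynamics can couple.

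## 3 Preliminaries

### 3.1 Base Tasks

A *task* consists of samples $x_1,\dots,x_N\in[0,1]^d$ and a transition function $T$. The classes are $\pm1$, and $T(i,c,j)$ is the probability that sample $j$ follows prediction $c$ on sample $i$. The first sample is uniform. Given a *labeling* $y\in\{\pm1\}^N$, predicting $c$ on sample $i$ earns $cy_i$.

We call a general task *controlled*. A task is:

- *exogenous* if $T$ does not depend on $c$;
- *cyclic* if sample $i$ is always followed by sample $i+1$ modulo $N$;
- *$\delta$-close* if every $T(i,c,\cdot)$ is within total variation distance $\delta$ of uniform.

Cyclic tasks are exogenous. The setting of [1] is $\delta=0$.

### 3.2 Iterative Bounding MDPs

We use the IBMDP of [1]. The agent keeps an interval for each feature, initially $[0,1]$. An information-gathering action (IGA) picks a feature and one of the $p$ points that cut its interval into $p+1$ equal parts. It reveals the side on which the sample lies, and earns $\zeta$. A prediction brings the next sample and resets the intervals. Every action takes one time step, and the discount factor is $\gamma\in(0,1)$.

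With at most $M$ consecutive IGAs, deterministic reactive policies correspond to DTs of depth at most $M$, which we simply call *trees*. We write $J_y(t)$ for the return of tree $t$, and $J_y^*=\max_tJ_y(t)$.

Throughout, $M\ge2$, $p$, $\gamma$, $\zeta$ and $\delta$ are fixed, and hidden constants may depend on them.

Our hard tasks have binary features. Every threshold lies in $(0,1)$, so an IGA just reads a feature. Some feature vectors will be repeated. They can be made distinct without changing any return, by moving coordinates less than $(p+1)^{-M}$.

### 3.3 Fully Observable Reformulations

An *$\varepsilon$-reformulation* of a task has three parts.

**Dynamics.** The states, actions, transitions, initial distribution and discount factor of a finite discounted MDP. These may depend arbitrarily on the task, but not on the labeling.

**Policies.** A policy $\pi_t$ for every tree $t$, also independent of the labeling. It may be randomized or history-dependent.

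**Reward functions.** A reward function $R_y$ for every labeling $y$, with arbitrary dependence on $y$. Under $R_y$, each $\pi_t$ must have return within $\varepsilon$ of $J_y(t)$, and no policy may have return above $J^*_y+\varepsilon$.

The *size* is the number of state-action pairs. We call a $0$-reformulation *exact*. The proof of [1, Theorem 1] shows that, for independent draws, the OIBMDP with a depth counter is an exact reformulation of size $O(d^M)$.

## 4 Reformulations for Dependent Samples

### 4.1 Exogenous and Controlled Tasks

In an exogenous task, a test on one sample delays the rewards of all later samples. This couples different branches of the tree. However, the feature chosen at a node of the last level changes no delay, so these nodes can be optimized separately.

**Proposition 1.** *Every exogenous task has an exact reformulation of size $O(d^{2^{M-1}})$. Every controlled task has one of size $O(d^{2^M-1})$.*

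### 4.2 Reshuffled Epochs

Some dependence is harmless. Suppose that, in place of $T$, each pass over the dataset follows a fresh uniformly random order. The definition of a reformulation applies unchanged.

**Proposition 2.** *With reshuffled epochs there is an exact reformulation of size $O(d^MN^{3M+3})$.*

In both propositions, backward induction finds an optimal tree. The number of arithmetic operations is the stated size times a polynomial in $N$.

## 5 Tasks that Couple the Nodes of a Tree

From now on, $\zeta\in[1/5,1)$ and $\delta\in(0,1]$. This range contains the values $\zeta=0.2,0.5,0.6$ used in [1]. Some restriction is needed, since a single leaf is optimal when $\zeta$ is very negative. We consider three families, each with its exponent $k$:

- **(a)** exogenous $\delta$-close tasks, with $k=2^{M-1}$;
- **(b)** cyclic tasks, with $k=2^{M-1}$;
- **(c)** controlled $\delta$-close tasks, with $k=2^M-1$.

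### 5.1 Forcing a Skeleton

We name a node by the binary string of test results that leads to it. A *skeleton* $\tau$ is one of the two trees below. Its set of internal nodes is $V$, and each $v\in V$ tests its own Boolean variable $u_v$.

**Full skeleton**, for family (c). This is the complete tree of depth $M$. Leaf $b_1\cdots b_M$ predicts $(-1)^{b_1+\dots+b_M}$. Its *active* nodes $v_1,\dots,v_k$ are all its internal nodes.

**Pruned skeleton**, for families (a) and (b). Every string $w$ of length $M-2$ has three leaves below it: $w0$, $w10$ and $w11$. The first two predict $(-1)^{w_1+\dots+w_{M-2}}$, and the third predicts the opposite class. The active nodes $v_1,\dots,v_{k-1}$ are the nodes of depth at most $M-2$, and $v_k=1^{M-1}$.

**Proposition 3.** *For each skeleton $\tau$ there is a rational distribution $\mu$ with full support on $\{0,1\}^V$ that has the following property. If samples are drawn independently from $\mu$ and labeled by $\tau$, then $\tau$ is the unique IBMDP-optimal Boolean DT of depth at most $M$.*

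### 5.2 Programming the Return

We replace each variable $u_v$ by a *block* of $n$ features $(v,a)$, $a\in[n]$. A tree is *canonical* if it has the shape and leaves of $\tau$, and each node $v$ tests a feature of its own block.

Let $U=[k]\times[n]$. A *transversal* is a subset of $U$ with exactly one element in each row $\{i\}\times[n]$. A canonical tree $t$ defines the transversal
$$z(t)=\{(i,a): t\text{ tests }(v_i,a)\text{ at }v_i\},$$
and every transversal arises in this way. For $A\subseteq U$, put $\chi_A(z)=(-1)^{|A\cap z|}$.

**Proposition 4.** *Let $A_1,\dots,A_m\subseteq U$, $d\ge(2^M-1)n$ and $\eta\in(0,1/2]$. Each family contains a task with $d$ binary features, together with numbers $c_0$ and $c_1=\Omega(1/N)$, such that the following holds. For every $s\in\{\pm1\}^m$ there is a labeling $y$ for which all optimal trees are canonical, and every canonical tree satisfies*
$$\Big|J_y(t)-c_0-c_1\sum_{j=1}^m s_j\chi_{A_j}(z(t))\Big|\le\eta c_1.\tag{1}$$
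*Here $N=O(m)$ in families (a) and (c), and $N=O(m\log(m/\eta))$ in family (b). For rational parameters, the task and labeling can be built in time $d\cdot\mathrm{poly}(N)$.*

The construction uses chains of $k$ samples, each of which probes one active node. In a controlled task, the answers decide whether the chain continues. In an exogenous task, they decide how much the last prediction is discounted.

## 6 Lower Bounds

### 6.1 Size of Any Reformulation

Our main result matches Proposition 1 up to constant factors, with no complexity assumption.

**Theorem 1.** *For each of the families (a), (b) and (c), with its exponent $k$, there is $c>0$ such that the following holds. For every $d\ge2^{M+1}$, the family contains a task with $d$ binary features whose $(c/N)$-reformulations all have size at least $cd^k$. The task has $N=O(d^2)$ samples in families (a) and (c), and $N=O(d^2\log d)$ samples in family (b).*

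So on controlled tasks, the MDP with one action per tree is optimal up to a constant factor, however small $\delta>0$ is.

### 6.2 Running Time of Any Algorithm

An algorithm need not build a reformulation, and it may use the labels to prune its search. We therefore also bound running time. SETH [22] states that for every $\epsilon>0$ there is $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

**Theorem 2.** *Let $\gamma,\zeta,\delta$ be rational, and assume SETH. For each of the three families and every $\epsilon>0$, no algorithm finds an optimal tree for all labeled tasks of the family in time $d^{k-\epsilon}\,\mathrm{poly}(N)$.*

For $M\ge3$, Proposition 2 and Theorem 2 separate two ordinary ways of reading a dataset. Reshuffling allows exponent $M$, while a fixed order can require exponent $2^{M-1}$.

### 6.3 Free Tests

The usual objective for DT policies [8] lets tests take no time and earn no reward. An exogenous task is then a weighted classification task, so the exponent $2^{M-1}$ is due to the discounting of IGAs in [1]. The controlled exponent does not depend on this convention.

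**Corollary 1.** *For family (c), Theorems 1 and 2 also hold when IGAs take no time and earn no reward.*

## 7 Future Work

### 7.1 Beyond Fixed Depth and Small Tolerance

Our constants deteriorate quickly with $M$, and we do not obtain tight bounds when $M$ grows with $d$. The tolerance $c/N$ is a constant fraction of the weight of one sample. We make no claim for a tolerance independent of $N$.

### 7.2 Beyond Worst-Case Orders

The order of our cyclic tasks is adversarial. We do not know the exponent for a dataset that is shuffled once at random and then read repeatedly.

## 8 Conclusion

The fully observable reformulation of [1] extends to reshuffled epochs with the same exponent of $d$. For exogenous dynamics, including fixed orders, the best exponent is $2^{M-1}$. For controlled dynamics it is $2^M-1$, so no reformulation improves on listing all trees by more than a constant factor in the worst case.

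## A Proofs

We write $D(x)$ for the depth of the leaf reached by $x$. Recall that a finite discounted MDP has an optimal policy that is deterministic and stationary.

### A.1 Proposition 1: exogenous and controlled tasks

A tree has at most $2^M-1$ internal nodes, each with $pd$ possible IGAs. For a controlled task, use an initial state with one action per tree. Action $t$ earns $J_y(t)$ and leads to an absorbing state with reward zero.

Now let the task be exogenous. The *stem* of a tree is obtained by cutting it at depth $M-1$. We keep the IGAs at depths up to $M-2$. For each terminal node, we record only whether it was a leaf or a test. There are $O(d^{2^{M-1}-1})$ stems. A terminal node has at most $4pd$ *completions*: a class if it is marked as a leaf, or an IGA and two classes if it is marked as a test.

The stem determines every $D(x_i)$, and the law of the sequence of samples does not depend on the tree. So the stem determines the expected discounted IGA reward $I$, and the expected discounted number $w_i$ of predictions on sample $i$. Hence
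$$J_y(t)=I+\sum_{v\text{ terminal}}\ \sum_{i\text{ reaching }v}w_i\,y_i\,t(x_i).$$
Given the stem, the inner sum depends only on the completion at $v$.

In the MDP, the agent first picks a stem and earns $I$. It moves to the state (stem, $v$), with $v$ uniform among the $F$ terminal nodes. There it picks a completion, earns $F/\gamma$ times the inner sum, and is absorbed. Every tree gives a deterministic stationary policy with the same return, and conversely. Only the rewards depend on $y$, and the size is $O(d^{2^{M-1}})$. $\square$

### A.2 Proposition 2: reshuffled epochs

Let $H\in\{0,\dots,N\}^{M+1}$ be the histogram of the depths $D(x_i)$. The law of the order is invariant under renaming the samples. So the quantities of A.1 have the form $I(H)$ and $w_i=w(H,D(x_i))$. Put $w(H,j)=0$ if no sample has depth $j$.

The agent first picks a histogram $H$ attained by some tree, and earns $I(H)$. The later states are tuples $(H,o,j,H')$. Here $o$ is the feature bound of a node at depth $j$, and $H'$ is a histogram that some subtree at this node attains on the samples reaching it. The first such state is the root, with $H'=H$. There are two kinds of action.

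- If $H'$ is concentrated on depth $j$, the agent may predict a class $c$. It earns $2^j\gamma^{-j-1}w(H,j)\,c\sum_{i\text{ reaching }o}y_i$ and is absorbed.
- If $j<M$, it may pick an IGA and write $H'$ as a sum of histograms attainable at the two children. It earns zero and moves to each child with probability $1/2$.

Every deterministic stationary policy unfolds into a tree with histogram $H$, and every tree arises in this way. A leaf of depth $j$ is reached at time $j+1$ with probability $2^{-j}$, so the returns agree. A state-action pair involves at most three histograms and one of $O(d^M)$ choices for the rest. Attainable histograms do not depend on $y$ and can be computed from the bottom up. $\square$

### A.3 Proposition 3: the skeleton is uniquely optimal

Subtract $\zeta$ from every reward, which shifts all returns equally. Let $r=\pm1$ be the original reward of the prediction. With independent draws,
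$$J(t)=\frac{\mathbb E[\gamma^D(r-\zeta)]}{1-\gamma\,\mathbb E[\gamma^D]}.\tag{2}$$

**Step 1: a distribution that fixes the depths.** Under $\mu_1$, all variables $u_v$ with $v$ of depth $i-1$ equal a common bit $b_i$. For the full skeleton, $b$ is uniform. For the pruned skeleton, the prefix $b_1\cdots b_{M-2}$ is uniform. Independently, the ending $b_{M-1}b_M$ is $01$, $10$ or $11$, with probabilities $5/15$, $4/15$ and $6/15$. In both cases each leaf of $\tau$ receives exactly one support point.

Call a leaf of a tree *good* if it receives exactly one support point and classifies it correctly. We claim that every other reached leaf has mean reward at most $1/5\le\zeta$.

If its path leaves one of the uniform bits untested, flipping that bit shows that the mean is zero. Otherwise, a leaf with several points occurs only in the pruned case. Its set of endings is then $\{01,10,11\}$, $\{10,11\}$ or $\{01,11\}$. The absolute mean label is $1/5$, $1/5$ or $1/11$ respectively. This proves the claim.

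In the full case, good leaves have depth $M$. In the pruned case, they have depth at least $M-1$. A good leaf of depth $M-1$ fixes the prefix, and either $b_{M-1}=0$ or $b_M=0$. Both kinds cannot occur for one prefix, since the input with ending $00$ would reach both. So good leaves of depth $M-1$ have total mass at most $1/3$. Equality holds exactly when every point with ending $01$ has such a leaf.

Put $\lambda=J(\tau)>0$ and $W=1-\zeta+\gamma\lambda$. By (2), $J(t)-\lambda$ has the sign of $F(t)-\lambda$, where
$$F(t)=\mathbb E[\gamma^D(r-\zeta+\gamma\lambda)].$$
Also $\lambda=F(\tau)<\gamma^{M-1}W$. Per unit of mass, a good leaf contributes $\gamma^DW\ge\gamma^MW$ to $F(t)$. Any other leaf contributes at most $\gamma\lambda<\gamma^MW$.

Hence $\tau$ is optimal under $\mu_1$. Moreover, every $\mu_1$-optimal tree $t$ puts each support point in a good leaf of the same depth as in $\tau$.

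The sum of $2^{-D}$ over these leaves is $1$, so $t$ has no other leaf. Thus $t$ has $|V|$ internal nodes. All its leaves are reached, so no path tests a variable twice. It follows that $D$ has the same law for $t$ and $\tau$, both under $\mu_1$ and under the uniform distribution on $\{0,1\}^V$.

**Step 2: fixing the function.** Let $\mu$ mix $\mu_1$ with a small positive rational weight of the uniform distribution. There are finitely many trees. By continuity, those that are suboptimal under $\mu_1$ remain strictly worse than $\tau$.

For the others, $D$ has the same law as for $\tau$. By (2), they match the return of $\tau$ if they make no error, and are strictly worse otherwise. So a $\mu$-optimal tree $t$ is $\mu_1$-optimal and computes the same function as $\tau$ on $\{0,1\}^V$.

**Step 3: fixing the tree.** For $v\in V$, let $f_v$ be the function computed by the subtree of $\tau$ at $v$. It is nonconstant. It depends on $u_v$, because its two child functions are either opposite constants, or use disjoint variables with one of them nonconstant. So the function of $\tau$ depends on all $|V|$ variables. Since $t$ has at most $|V|$ internal nodes, it tests each variable exactly once.

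Suppose that $t$ agrees with $\tau$ at all proper ancestors of $v\in V$. Its subtree at $v$ computes $f_v$, so it tests some $u_w$ at $v$. Suppose $w\ne v$. Since $u_v$ is tested only once, one of the two restrictions of $f_v$ by $u_w$ must be independent of $u_v$.

This is impossible if $w$ lies outside the subtree of $\tau$ at $v$. It is also impossible if $w$ lies in the subtree of one child and the other child is internal, because that other child can then output either class.

The only remaining case is the pruned skeleton, with $v$ of depth $M-2$ and $w=v1$. Then the support points with prefix $v$ and endings $01$ and $11$ are still together at depth $M-1$. This contradicts Step 1.

So $w=v$. By induction, $t$ has the same internal nodes as $\tau$, and therefore the same leaves. $\square$

### A.4 Proposition 4: programming the return

We use $|V|n$ features in blocks. Any remaining features are copies of the first one, and we identify them with it.

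**Anchors.** Write $\mu$ as the uniform distribution on a list of $Q\ge2$ points, with repetitions. Turn each point $u$ into an *anchor* sample whose whole block $v$ equals $u_v$, and label it $\tau(u)$. For a tree $t$, let $\bar t$ be the Boolean tree obtained by replacing each feature $(v,a)$ by $u_v$. On anchors, $t$ behaves as $\bar t$. It is canonical exactly when $\bar t=\tau$.

**Probes.** For $i\in[k]$ and $B\subseteq[n]$, define the sample $x(i,B)$ as follows.

- Block $v_i$ is the indicator vector of $B$.
- The block of each proper ancestor of $v_i$ is constant, equal to the bit that leads towards $v_i$.
- In the pruned skeleton only, the blocks in the subtree rooted at $v_i1$ are all $1$.
- All other blocks are $0$.

A canonical tree sends this sample to $v_i$ and reads a bit $\beta_i$ there. This bit alone determines the leaf. In the full skeleton, the depth is $M$ and the prediction is $\pm(-1)^{\beta_i}$, with a sign depending only on $i$. The same holds for $i=k$ in the pruned skeleton. For $i<k$ in the pruned skeleton, the depth is $M-1+\beta_i$.

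**Chains.** For each $j\in[m]$ and $\sigma\in\{0,1\}^k$, create a chain of $k$ new samples $x(1,B_1),\dots,x(k,B_k)$. Here $B_i=\{a:(i,a)\in A_j\}$ if $\sigma_i=0$, and $B_i$ is the complement of that set if $\sigma_i=1$. Label the last sample $s_j(-1)^{|\sigma|}$, where $|\sigma|=\sum_i\sigma_i$. Label the others $+1$.

Fix a canonical tree $t$ and an index $j$. Let $\alpha_i$ indicate whether the element of $z(t)$ in row $i$ belongs to $A_j$. On chain $(j,\sigma)$, the bits are $\beta=\alpha\oplus\sigma$. As $\sigma$ varies, $\beta$ takes every value once. So for any functions $\psi$ and $\phi$ on $\{0,1\}^k$,
$$\sum_\sigma\big[\psi(\alpha\oplus\sigma)+s_j(-1)^{|\sigma|}\phi(\alpha\oplus\sigma)\big]=\sum_\beta\psi(\beta)+s_j\,\chi_{A_j}(z(t))\,\hat\phi,\tag{3}$$
where $\hat\phi=\sum_\beta(-1)^{|\beta|}\phi(\beta)$. A summand of $\phi$ that does not depend on $\beta_1$ contributes zero to $\hat\phi$.

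**Returns in families (a) and (c).** The task consists of the chains and some copies of the anchor list. In family (a), the $i$-th sample of a chain, for $i<k$, is followed by the next one with probability $\delta$. In family (c), this happens with probability $\delta$ if the prediction is the class that corresponds to $\beta_i=0$, and with probability zero otherwise. In all remaining events, the process *restarts* from a uniform sample. Both tasks are $\delta$-close, and the first is exogenous.

A *round* lasts from one uniform draw to the next. Let $\Phi$ be its expected discounted reward, and let $g$ be the expectation of $\gamma$ raised to its duration. Then $J_y(t)=\Phi/(1-g)$.

Rounds that start at anchors contribute the same amounts for all canonical trees. Summed over its $k$ starting positions, a chain contributes to $Ng$ a fixed function of $\beta$. Summing over $\sigma$ shows that $g$ is the same for all canonical trees.

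In the same way, a chain with last label $y'$ contributes $\psi(\beta)+y'\phi(\beta)$ to $N\Phi$, for fixed functions $\psi$ and $\phi$. Only the round that starts at the first sample can depend on $\beta_1$. Its contribution to $\phi(\beta)$ is, up to a fixed sign,
$$\begin{aligned}&\delta^{k-1}\gamma^{kM+\beta_1+\dots+\beta_{k-1}}(-1)^{\beta_k}&&\text{in family (a)},\\&\delta^{k-1}\gamma^{k(M+1)-1}\,\mathbf 1[\beta_1=\dots=\beta_{k-1}=0]\,(-1)^{\beta_k}&&\text{in family (c)}.\end{aligned}$$
So $|\hat\phi|$ equals $2\delta^{k-1}\gamma^{kM}(1-\gamma)^{k-1}$ in (a), and $2\delta^{k-1}\gamma^{k(M+1)-1}$ in (c). Both are positive constants.

If $\hat\phi<0$, reverse the last label of every chain. Summing (3) over $j$ now gives (1) with no error, and $c_1=|\hat\phi|/(N(1-g))\ge|\hat\phi|/N$.

**Returns in family (b).** Take a de Bruijn word of order $L$ over the $Q$ anchors. This is a cyclic word of length $Q^L$ that contains each word of length $L$ once. The constant $L$ is chosen below. Let $P$ consist of $R$ repetitions of this word.

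The dataset is a concatenation of *segments*, one per chain. Each segment is a fresh copy of $P$ followed by the chain. Thus $N=2^km(|P|+k)$.

For each starting position, replace everything after the current segment by $PPP\cdots$. The first $|P|$ samples are unchanged, and all rewards lie in $[-1,1]$. So the return changes by at most $2\gamma^{|P|}/(1-\gamma)$.

For a canonical tree, the sum of the modified returns over the starting positions of a segment has the form $\psi(\beta)+y'\phi(\beta)$. Starts after the first probe contribute zero to $\hat\phi$. The start at the first probe contributes the expression of family (a) with $\delta=1$. Each earlier start contributes a positive multiple of that expression. Hence $|\hat\phi|\ge2\gamma^{kM}(1-\gamma)^{k-1}$.

Fix the sign as before, and put $c_1=|\hat\phi|/N$. By (3), inequality (1) holds once $2\gamma^{|P|}/(1-\gamma)\le\eta c_1$. It suffices that $\gamma^{|P|}(|P|+k)$ be at most a small constant times $\eta/m$. We can achieve this with $|P|=O(\log(m/\eta))$.

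**Optimal trees are canonical.** Let $J_\mu$ be the return in Proposition 3. Let $\Gamma>0$ be the gap between $\tau$ and the next best tree. Choose constants $L$ and $\theta>0$ with
$$\frac{2(\theta+\gamma^L)}{1-\gamma}<\frac\Gamma2.$$
We arrange that, under every tree, the law of the first $L$ labeled samples is within total variation distance $\theta$ of $L$ independent anchors.

In families (a) and (c), take enough copies of the anchor list that the chains form at most a fraction $\theta/L$ of the dataset. Then $N=O(m)$. With probability at least $1-\theta$, the first $L$ samples are anchors. Given this event, they are independent with law $\mu$.

In family (b), a start that is uniform in the first $R-1$ repetitions of a copy of $P$ gives exactly this law. The other starts form a fraction $(Q^L+k)/(RQ^L+k)$ of all positions. This is at most $\theta$ once $R$ exceeds a constant.

Coupling the first $L$ samples now gives $|J_y(t)-J_\mu(\bar t)|<\Gamma/2$ for every tree $t$. So every canonical tree beats every noncanonical tree.

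Finally, $\mu$, $L$ and $\theta$ are constants, so the construction takes time $d\cdot\mathrm{poly}(N)$. $\square$

### A.5 Theorem 1: size of a reformulation

Call $S\subseteq U$ *admissible* if it is nonempty and contains no whole row. Every admissible set meets some transversal in exactly one element. Put $\eta=2^{-2k-3}$.

**Lemma.** *Let $k,n\ge2$. Let $G$ be a matrix indexed by transversals $z$ and admissible sets $S$, with*
$$\big|G(z,S)-(|z\cap S|-1)^2\big|\le\eta.$$
*If $G$ is a sum of $r$ nonnegative rank-one matrices, then $r=\Omega(n^k)$, with a constant depending only on $k$.*

*Proof.* For a family $Z$ of transversals, let $N_h(Z,S)$ count the members that meet $S$ in exactly $h$ elements. With $S$ uniform among all subsets of $U$, put
$$e(Z)=\mathbb E\max\{0,\ N_0(Z,S)-2^{k+1}N_1(Z,S)\}.$$
This quantity is subadditive over disjoint unions. We first bound it independently of $n$.

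A *sunflower* is a family of sets that all contain a common kernel and are disjoint outside it. Let $Z$ be a sunflower with $\ell$ members and a kernel of size $k-j$, where $j\ge1$. For $\ell=1$ we take the empty kernel.

If $S$ meets the kernel, then $N_0=0$. Otherwise $N_1$ is binomial with parameters $\ell$ and $j2^{-j}\ge2^{-k}$. Since $N_0\le\ell$, the maximum above is positive only if $N_1<\ell2^{-k-1}$, which is at most half its mean. The Chernoff bound gives
$$e(Z)\le\ell\exp(-2^{-k-3}\ell).$$

The sunflower lemma [19] states that any family of more than $k!(\ell-1)^k$ sets of size $k$ contains a sunflower with $\ell$ members. So from a family of $a\ge1$ transversals we can remove a sunflower with $\ell=\lceil(a/k!)^{1/k}\rceil$ members. Its value of $e$ is at most
$$\sum_{i=a-\ell+1}^{a}\exp\big(-2^{-k-3}(i/k!)^{1/k}\big).$$
Repeating until the family is empty gives, for every $Z$,
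$$e(Z)\le C_k:=\sum_{i\ge1}\exp\big(-2^{-k-3}(i/k!)^{1/k}\big)<\infty.$$

Now consider the linear functional
$$\Lambda(H)=2^{-kn}\sum_{S\text{ admissible}}\Big(\sum_{z:\,|z\cap S|=0}H(z,S)-2^{k+1}\sum_{z:\,|z\cap S|=1}H(z,S)\Big).$$
The entries of $G$ are at most $k^2$. So each rank-one summand can be written as $k^2f(z)g(S)$, with $f$ and $g$ taking values in $[0,1]$. By bilinearity, $\Lambda$ is largest on such matrices when $f$ and $g$ are indicators. If $f$ indicates $Z$, the value is at most $k^2e(Z)$. Hence $\Lambda(G)\le rk^2C_k$.

On the other hand, each transversal is disjoint from exactly $2^{kn-k}-1$ admissible sets. Therefore
$$\Lambda(G)\ge n^k\big[(1-\eta)(2^{-k}-2^{-kn})-2^{k+1}\eta\big]\ge2^{-k-2}n^k.$$
The two bounds prove the lemma. $\square$

**The task.** Let $n=\lfloor d/(2^M-1)\rfloor\ge2$. Apply Proposition 4 to the list that contains every singleton of $U$ exactly $2kn$ times, and every pair twice. Then $m=O(d^2)$, which gives the stated bounds on $N$.

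For an admissible $S$, choose the signs $s$ as follows. The signs of the copies of each singleton in $S$ sum to $2(|S|-2)$. Those of each pair in $S$ sum to $-2$. Those of every other set sum to zero. Let $y(S)$ be the resulting labeling.

Put $h=|z\cap S|$ and $X=\sum_{u\in S}\chi_{\{u\}}(z)=|S|-2h$. Then
$$\sum_js_j\chi_{A_j}(z)=2(|S|-2)X-(X^2-|S|)=(|S|-2)^2+|S|-4(h-1)^2.$$
Fix a canonical tree $t_z$ for each transversal $z$. Optimal trees are canonical, and some transversal has $h=1$. So (1) gives
$$\big|J^*_{y(S)}-J_{y(S)}(t_z)-4c_1(|z\cap S|-1)^2\big|\le2\eta c_1.\tag{4}$$

**The factorization.** Take an $\varepsilon$-reformulation of size $r$, with $\varepsilon\le\eta c_1$. Let $\rho_t(\omega,a)$ be the expected discounted number of visits of $\pi_t$ to the state-action pair $(\omega,a)$. It does not depend on the labeling.

Let $V_y^*$ and $Q_y^*$ be the optimal value functions under $R_y$. Summing the Bellman equation along a trajectory of $\pi_t$ shows that the optimal return exceeds the return of $\pi_t$ by
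$$\sum_{(\omega,a)}\rho_t(\omega,a)\,\big(V_y^*(\omega)-Q_y^*(\omega,a)\big).\tag{5}$$
Both factors are nonnegative. As a matrix in $t$ and $y$, (5) is therefore a sum of at most $r$ nonnegative rank-one matrices.

The optimal return under $R_y$ is within $\varepsilon$ of $J_y^*$. So (5) is within $2\varepsilon$ of $J_y^*-J_y(t)$. Restrict (5) to $t=t_z$ and $y=y(S)$, and divide it by $4c_1$. By (4), the resulting matrix satisfies the hypothesis of the lemma. Thus $r=\Omega(n^k)=\Omega(d^k)$. Since $\eta c_1=\Omega(1/N)$, a small enough constant $c$ proves the theorem. $\square$

### A.6 Theorem 2: running time

Take a $q$-CNF formula with $\nu$ variables, where we may assume that $k$ divides $\nu$. Split the variables into $k$ equal groups and put $n=2^{\nu/k}$. Identify row $i$ of $U$ with the assignments of group $i$. Transversals are then assignments of the whole formula.

Every $\pm1$-valued parity of the variables equals some $\chi_A$. Indeed, put $(i,a)$ in $A$ when $a$ sets an odd number of the parity's variables in group $i$ to true.

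Repeat literals so that each clause has exactly $q$. The indicator that a clause is violated is a product of $q$ factors $(1\pm(-1)^w)/2$, where $w$ is a variable. It expands into $2^{-q}$ times a sum of $2^q$ signed parities. Hence
$$-2^q\cdot\#\{\text{clauses violated by }z\}=\sum_{j=1}^ms_j\chi_{A_j}(z),\qquad m=\mathrm{poly}(\nu).$$

Apply Proposition 4 with $\eta=1/2$ and $d=(2^M-1)n$, so that $N=\mathrm{poly}(\nu)$. Distinct values of the sum differ by at least $2^q>2\eta$. An optimal tree $t$ is therefore canonical, and $z(t)$ violates the fewest clauses.

We may assume $\epsilon\le1$. An algorithm with running time $d^{k-\epsilon}\mathrm{poly}(N)$ would then decide $q$-SAT in time $2^{(1-\epsilon/k)\nu}\mathrm{poly}(\nu)$, including the construction. Since $\epsilon/k$ does not depend on $q$, this contradicts SETH. $\square$

### A.7 Corollary 1: free tests

Take $\mu$ uniform on $\{0,1\}^V$. With independent draws and free tests, the return increases with accuracy. An optimal Boolean tree thus computes the function of the full skeleton. It has at most $2^M-1=|V|$ internal nodes, so Step 3 of A.3 shows that it equals $\tau$.

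In A.4, each sample now takes one time step. The only change for family (c) is that $|\hat\phi|=2\delta^{k-1}\gamma^{k-1}$. Hence Proposition 4 holds, and A.5 and A.6 apply unchanged. $\square$
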